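# On the Expressivity of Recurrent Neural Cascades with Identity and Vanishing Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Knorozova and Ronca have shown that Recurrent Neural Cascades with positive recurrent weights (RNC₊) recognise only star-free languages when the language has an identity element. Their argument needs a constant margin between accepting and rejecting outputs. We determine how far this requirement can be relaxed. The collapse to star-free languages persists under every margin $t^{-o(1)}$, where $t$ is the input length, even for recurrent weights of arbitrary sign. It fails under margin $t^{-\varepsilon}$ for every $\varepsilon>0$. Our main result gives the size at which it fails, up to an additive constant. The least number of neurons with which an RNC₊ recognises a non-regular language with an identity element, with margin $t^{-\varepsilon}$, lies between $2\log_3(1/\varepsilon)$ and $2\log_3(1/\varepsilon)+44$. The lower bound rests on a geometric property of cascades: under a repeated input, the guaranteed rate of approach to a fixpoint has exponent $3^{-n}$, but the rate of approach to a fixed curve through it has exponent $3^{-n/2}$.

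## 1 Introduction

In a Recurrent Neural Cascade (RNC) the recurrent neurons are ordered. Each one reads only the input, its own state, and the states of the neurons before it. The architecture goes back to Fahlman (1990). Its subclass with positive recurrent weights is called RNC₊.

**Expressivity.** Every star-free regular language is recognised by an RNC₊ (Knorozova and Ronca 2024a). A converse is given in (Knorozova and Ronca 2024b) for languages with an *identity element*, a letter that can be inserted or deleted anywhere without changing membership. Among these languages RNC₊ recognises only the star-free ones, and $n$ neurons are worth at most $3^n$ states.

The proof feeds the identity element to the network until its state converges, and builds an automaton from the limit states. It therefore needs outputs with different meanings to stay apart in the limit. The definition of recognition does not guarantee this. A network that accepts by the sign of its output can be correct on every string while the output tends to zero. The scope of the result thus depends on how fast the *margin* between accepting and rejecting outputs may vanish.

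**Our contribution.** The table summarises our results for languages with an identity element, recognised with $n$ neurons and margin $t^{-\varepsilon}$.

| Exponent | Recurrent weights | Languages |
|---|---|---|
| $\varepsilon<3^{-n}$ | any sign | only star-free, with at most $3^n$ states |
| $\varepsilon<3^{-n/2}$ | positive | only star-free |
| $3^{22}\cdot 3^{-n/2}\le\varepsilon<1$ | positive | a non-regular language is recognised |

Hence the critical exponent of RNC₊ is $\Theta(3^{-n/2})$. The last row is witnessed by the following language.

**Example 1 (Budget).** An agent collects credits, denoted by $\mathtt a$, and then spends them, denoted by $\mathtt b$. It may idle at any time, denoted by $e$. The language $L_{\mathrm{debt}}$ consists of the strings in which the occurrences of $\mathtt b$ outnumber the occurrences of $\mathtt a$ that precede the first $\mathtt b$. It is not regular, and $e$ is an identity element.

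Our second example is stated in (Knorozova and Ronca 2024b) to be beyond RNC₊. We show that it is implementable with margin $t^{-\varepsilon}$ for every $\varepsilon>0$.

**Example 2 (Arithmetic).** The function $F_{\mathrm{sign}}$ maps a string over $\{-1,0,+1\}$ to the sign of its sum. The letter $0$ is an identity element.

Technically, the two constants in $2\log_3(1/\varepsilon)$ have different origins. The base $3$ appears because a tanh neuron can enlarge a vanishing signal at most to its cube root. The factor $2$ appears because one vanishing signal cannot record both a count and the elapsed time: a different count looks like the same count at a different time. We make this precise by showing that all orbits with the same limit approach a common curve, along which they nearly collide. The matching construction uses two chains of cube roots, one for time and one for the count.

## 2 Preliminaries

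We write $|x|$ for the Euclidean norm and $(x)_+$ for $\max(x,0)$.

### 2.1 Definable Sets

We fix an o-minimal expansion of the real field that defines the exponential function, such as the real exponential field (Wilkie 1996). *Definable* means definable in it with parameters. We use three standard facts (van den Dries 1998).

- **(O1)** A definable function on $(0,\rho)$ is $C^1$, monotone, and of constant sign on some interval $(0,\rho')$. In particular, it has a limit in $[-\infty,+\infty]$ at $0$.
- **(O2)** For every definable $A\subseteq\mathbb R^{n-1}\times\mathbb R$, there is a finite partition of $\mathbb R^{n-1}$ into definable sets with the following property. On each part there are finitely many definable functions $\xi_j$ such that the signs of the differences $y-\xi_j(x)$ determine whether $(x,y)\in A$.
- **(O3)** Let $A$ be a definable set of dimension one that contains $0$ as a non-isolated point. Near $0$, it is the union of finitely many *arcs* $\gamma([0,\rho))$, with $\gamma$ definable and $|\gamma(r)|=r$.

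Arcs are Lipschitz for small $\rho$. Indeed, by (O1) and L'Hôpital's rule, the derivative of each coordinate has a limit in $[-1,1]$.

### 2.2 Recurrent Neural Cascades

A *feedforward network* is a composition of affine maps and coordinatewise activations. We assume that activations are locally Lipschitz and definable. This covers the identity, ReLU, tanh, logistic, softplus, and SiLU activations. Our constructions use only the first three.

An RNC $N$ with $n$ neurons has a state $x\in\mathbb R^n$, starting from a given initial state. On input $\sigma$, all coordinates are updated as
$$x_i\ \mapsto\ \tanh\big(w_i x_i+\beta_i(\sigma,x_1,\dots,x_{i-1})\big).$$
The output $N(u)$ on a string $u$ is $h(x)$, where $x$ is the state reached on $u$. The input functions $\beta_i$ and the output function $h$ are feedforward networks. An RNC₊ has all *recurrent weights* $w_i$ positive.

### 2.3 Classes of Languages and Functions

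Let $F:\Sigma^*\to\Gamma$, with $\Sigma$ finite and $\Gamma$ discrete. We write $u\sim u'$ if $F(uz)=F(u'z)$ for all strings $z$. The classes of $\sim$ are the *states* of $F$, and $F$ is *regular* if they are finitely many. A regular $F$ is *aperiodic* if some $k$ satisfies $F(uv^kz)=F(uv^{k+1}z)$ for all $u,v,z$.

We identify a language with its indicator function. The aperiodic languages are the star-free ones (Schützenberger 1965). A letter $e$ is an *identity element* of $F$ if $F(uez)=F(uz)$ for all $u,z$.

## 3 Expressivity under Vanishing Margins

We fix the setting, recall the existing results, and then state two core lemmas from which our theorems follow.

### 3.1 Setting

Each letter is presented to the network as a fixed vector. The encoding is arbitrary in our lower bounds and one-hot in our constructions. As in (Knorozova and Ronca 2024b), $N$ *implements* $F$ if $F(u)=\lambda(N(u))$ for all $u$, where the *symbol grounding* $\lambda$ is a continuous map from the output domain of $N$ to $\Gamma$. An example is the sign on $\mathbb R\setminus\{0\}$.

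**Definition 1.** Let $N$ implement $F$, and let
$$\mu(t)=\min\{\,|N(u)-N(u')| : u,u' \text{ have length at most } t,\ F(u)\ne F(u')\,\}.$$
We say that $N$ has *margin $t^{-\varepsilon}$* if $\mu(t)=\Omega(t^{-\varepsilon})$. The margin is *constant* if this holds for $\varepsilon=0$, and *subpolynomial* if it holds for every $\varepsilon>0$.

### 3.2 Existing Expressivity Results

**Theorem 1 (Knorozova and Ronca 2024a; 2024b).** *Every star-free language is recognised by an RNC₊ with constant margin. If a language with an identity element is recognised with constant margin by an RNC₊ with $n$ neurons, then it is star-free and has at most $3^n$ states.*

The original statements do not mention margins. The construction for the first claim has constant margin, since each neuron keeps its state in two disjoint closed intervals. Remark 1 explains why the second claim needs a hypothesis on the margin.

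### 3.3 Our Core Results

**Lemma 1.** *Let $F$ have an identity element, and let it be implemented with margin $t^{-\varepsilon}$ by an RNC $N$ with $n$ neurons.*

1. *If $\varepsilon<3^{-n}$, then $F$ has at most $3^n$ states.*
2. *If $N$ is an RNC₊ and $\varepsilon<3^{-n/2}$, then $F$ is regular.*
3. *If $F$ is regular and $\varepsilon\le1$, then $F$ is aperiodic.*

*Proof.* See Section 4. ∎

**Lemma 2.** *Let $m\ge4$ and $M=2\cdot3^{m-1}$.*

1. *$F_{\mathrm{sign}}$ is implemented with margin $t^{-7/M}$ by an RNC₊ with $O(m)$ neurons whose only non-linearity is tanh.*
2. *$L_{\mathrm{debt}}$ is recognised with margin $t^{-10/M}$ by an RNC₊ with $2m+36$ neurons.*

*Proof.* See Section 5. ∎

### 3.4 Our Expressivity Results

First, Theorem 1 extends to subpolynomial margins and to recurrent weights of arbitrary sign.

**Theorem 2.** *A language with an identity element is recognised by an RNC with subpolynomial margin if and only if it is star-free. If the RNC has $n$ neurons, the language has at most $3^n$ states.*

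*Proof.* Use parts 1 and 3 of Lemma 1, and the first claim of Theorem 1. ∎

Our main theorem shows that no polynomial margin can be allowed in Theorem 2, and it gives the size of the smallest counterexample.

**Theorem 3.** *For $0<\varepsilon<1$, let $n(\varepsilon)$ be the least number of neurons of an RNC₊ that recognises, with margin $t^{-\varepsilon}$, a non-regular language with an identity element. Then*
$$2\log_3(1/\varepsilon)\ \le\ n(\varepsilon)\ \le\ 2\log_3(1/\varepsilon)+44 .$$

*Proof.* The lower bound is part 2 of Lemma 1. For the upper bound, apply part 2 of Lemma 2 with $m=\max(4,\lceil\log_3(15/\varepsilon)\rceil)$. Then $10/M=15\cdot3^{-m}\le\varepsilon$ and $m\le\log_3(1/\varepsilon)+4$. ∎

**Theorem 4.** *For every $\varepsilon>0$, some RNC₊ implements $F_{\mathrm{sign}}$ with margin $t^{-\varepsilon}$. The least number of neurons is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$, whether or not negative weights are allowed.*

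*Proof.* Use part 1 of each lemma, noting that $F_{\mathrm{sign}}$ is not regular. ∎

**Remark 1.** Our networks satisfy the definitions of (Knorozova and Ronca 2024b), as we check in Section 5.7. Hence Theorems 2–5 of that paper do not hold without an additional hypothesis. The hypothesis is used in their Proposition 6, where a homomorphism is evaluated at the limit of a sequence of states. That limit need not belong to the domain of the homomorphism.

## 4 Proof of Lemma 1

Sections 4.2 and 4.3 prove parts 3 and 1. Sections 4.4 and 4.5 prove part 2.

### 4.1 Context

Let $f_u:\mathbb R^n\to\mathbb R^n$ be the state update induced by a string $u$. It is definable, and Lipschitz on bounded sets. Call a map *monotone triangular* if its $i$-th coordinate depends only on $x_1,\dots,x_i$ and is non-decreasing in $x_i$. The map $f_u$ is monotone triangular if $N$ is an RNC₊. It is also so for arbitrary weights if $u$ has even length.

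Let $x^u_t$ be the state reached on $ue^t$. If $u\not\sim u'$, there is $\kappa>0$ such that
$$|x^u_s-x^{u'}_t|\ \ge\ \kappa\cdot\max(s,t)^{-\varepsilon}\qquad\text{for all } s,t\ge1. \tag{1}$$
Indeed, a fixed $z$ with $F(uz)\ne F(u'z)$ also gives $F(ue^sz)\neq F(u'e^tz)$, and $h\circ f_z$ is Lipschitz on $[-1,1]^n$. Note that the two times in (1) may differ.

### 4.2 Convergence results

We first show that orbits do not oscillate.

**Proposition 1.** *Let $g:\mathbb R^n\to\mathbb R^n$ be definable and monotone triangular, and let $A$ be definable. Every orbit of $g$ is eventually inside $A$ or eventually outside $A$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Write $g(x,y)=(\bar g(x),g_n(x,y))$, and let $(x_t,y_t)$ be an orbit. By induction, $x_t$ eventually stays in one part $B$ of the partition given by (O2). Let $\xi$ be one of the functions on $B$. It suffices to show that $d_t=y_t-\xi(x_t)$ has eventually constant sign. We have
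$$d_{t+1}=\big[g_n(x_t,y_t)-g_n(x_t,\xi(x_t))\big]+\big[g_n(x_t,\xi(x_t))-\xi(\bar g(x_t))\big].$$
The first bracket is zero or has the sign of $d_t$. The second is a definable function of $x_t$, so by induction its sign is eventually constant.

If that sign is positive, then $d_t\ge0$ implies $d_{t+1}>0$. The negative case is symmetric. If it is zero, then the sign of $d_t$ can only change to zero, where it stays. In each case the sign of $d_t$ stabilises. ∎

**Proposition 2.** *If $g$ is moreover continuous, every bounded orbit $(x_t)$ converges to a fixpoint. The steps $|x_{t+1}-x_t|$ are summable, and they are $O(1/t)$.*

*Proof.* Let $\Delta_i(x)=g_i(x)-x_i$. By Proposition 1, both $\Delta_i(x)$ and $|\Delta_i(g(x))|-|\Delta_i(x)|$ have eventually constant sign along the orbit. Hence $|\Delta_i(x_t)|$ is summable and eventually monotone, and so it is $O(1/t)$. The limit is a fixpoint by continuity. ∎

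*Proof of part 3 of Lemma 1.* Suppose $F$ is regular and not aperiodic. Then some string $v$ cyclically permutes two or more states of $F$. So there is $u$ with $uv^k\not\sim uv^{k+1}$ for all $k$. Appending $e$ if necessary, we take $v$ of even length.

Finitely many suffixes distinguish all these pairs. As in (1), the $k$-th step of the corresponding orbit of $f_v$ is therefore $\Omega(k^{-\varepsilon})$. For $\varepsilon\le1$ this contradicts summability. ∎

### 4.3 Analysis of tanh dynamics

**Proposition 3.** *The map $f_{ee}$ has at most $3^n$ fixpoints. Each of its orbits converges to a fixpoint $p$, with $|x_t-p|=O(t^{-3^{-n}})$.*

*Proof.* Fix the first $i-1$ coordinates. The $i$-th coordinate of $f_{ee}$ then has the form
$$G(y)=\tanh\big(w_i\tanh(w_iy+v)+v'\big).$$
We claim that $G(y)-y$ has at most three zeroes, each of order at most three. This is clear for $w_i=0$. Otherwise $G'>0$, and we consider the Schwarzian derivative $\mathcal SG=G'''/G'-\frac32(G''/G')^2$. It is negative, because $\mathcal S\tanh=-2$ and $\mathcal S(f\circ g)=(\mathcal Sf\circ g)\,g'^2+\mathcal Sg$. Hence
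$$\big((G')^{-1/2}\big)''=-\tfrac12(G')^{-1/2}\,\mathcal SG>0 .$$
So $G'=1$ has at most two solutions, which bounds the number of zeroes. Where $G'=1$ and $G''=0$, we have $G'''=\mathcal SG\neq0$, which bounds their order.

The claim gives at most $3^n$ fixpoints. Now consider an orbit with limit $p$, and take $G$ with the first $i-1$ coordinates fixed to those of $p$. By the claim and Proposition 2,
$$|x_{i,t}-p_i|^3=O\big(|G(x_{i,t})-x_{i,t}|\big)=O\Big(1/t+\sum_{j<i}|x_{j,t}-p_j|\Big).$$
Induction on $i$ gives $|x_{i,t}-p_i|=O(t^{-3^{-i}})$. ∎

*Proof of part 1 of Lemma 1.* If $(x^u_{2t})$ and $(x^{u'}_{2t})$ have the same limit, their distance is $O(t^{-3^{-n}})=o(t^{-\varepsilon})$. Then $u\sim u'$ by (1). ∎

### 4.4 Convergence to a curve

From now on $N$ is an RNC₊. Then the orbits of $f_e$ converge by Proposition 2, with the limits and the rate of Proposition 3. We need the following perturbation property.

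**Proposition 4.** *Let $\phi$ be definable on $(0,\rho)$, with $\phi(r)=O(r)$, and not identically zero near $0$. For all small enough $r$ and $|\eta|$, there is $r'$ with $\phi(r')=(1+\eta)\phi(r)$ and $|r'-r|=O(|\eta|\,r)$.*

*Proof.* By (O1), $\phi$ is non-zero and $C^1$ near $0$, and $r\phi'(r)/\phi(r)$ has a limit. By L'Hôpital's rule this is the limit of $\log|\phi(r)|/\log r$, so it is at least $1$. Thus, for small $r$, the derivative of $\log|\phi|$ with respect to $\log r$ is at least $1/2$. A change of $\log r$ by at most $2|\log(1+\eta)|$ produces the required value. ∎

The next proposition is the main step of the lower bound. Its proof tracks two exponents, for the distance to the fixpoint and the distance to a curve. A neuron can divide either one by three, but it can divide their *product* only by three.

**Proposition 5.** *Let $p$ be a fixpoint of $f_e$. There is a compact definable set $C$ of dimension one, containing $0$ as a non-isolated point, such that every orbit of $f_e$ with limit $p$ satisfies*
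$$\operatorname{dist}(x_t-p,\ C)\ \le\ t^{-3^{-n/2}+o(1)}.$$

*Proof.* Note that $p\in(-1,1)^n$. For $y$ in a small compact interval $J$ around $0$, and $x\in\mathbb R^{i-1}$, let
$$P_i(y)=\operatorname{artanh}(p_i+y)-\operatorname{artanh}p_i-w_iy,\qquad B_i(x)=\beta_i(e,p_{<i}+x)-\beta_i(e,p_{<i}).$$
Since $P_i'''>0$, the function $P_i$ takes each value at most three times, and $|y|^3=O(|P_i(y)|)$ near $0$. Define $C_0=\mathbb R^0$ and
$$C_i=\{(x,y)\in C_{i-1}\times J\ :\ x=0,\ \text{ or }\ y=0,\ \text{ or }\ P_i(y)=B_i(x)\}.$$
The fibre over $x=0$ is $J$, and all other fibres are finite. So $C=C_n$ is compact, definable and one-dimensional, and $0$ is a non-isolated point of it.

Suppose the bound fails along a sequence of times, by a fixed amount in the exponent. The *exponent* of a non-negative quantity $z_t$ is $\min(1,\lim -\log z_t/\log t)$. We pass to a subsequence on which all the limits used below exist, possibly infinite. Consider the first $i$ coordinates of $x_t-p$. Let $a_i$ be the exponent of their norm, and $b_i$ the exponent of their distance to $C_i$. Then $a_i\le b_i$ and $a_0=b_0=1$. We show
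$$a_ib_i\ \ge\ a_{i-1}b_{i-1}/3. \tag{2}$$
This gives $b_n^2\ge a_nb_n\ge3^{-n}$, which is the desired contradiction.

Write $a=a_{i-1}$ and $b=b_{i-1}$. Write $(x,y)$ for the first $i$ coordinates of $x_t-p$, and let $c$ be the exponent of $|y|$. Then $a_i=\min(a,c)$. The update rule and Proposition 2 give
$$P_i(y)-B_i(x)=\operatorname{artanh}x_{i,t}-\operatorname{artanh}x_{i,t+1}=O(1/t).$$
Since $B_i$ is Lipschitz, $|y|^3=O(|x|+1/t)$, and hence $3c\ge a$. Let $x'$ be a point of $C_{i-1}$ nearest to $x$. Then
$$|x'|\le2|x|,\qquad |x-x'|\le t^{-b+o(1)},\qquad |P_i(y)-B_i(x')|\le t^{-b+o(1)}.$$

*Case $3c\ge b$.* Both $(0,y)$ and $(x',0)$ belong to $C_i$. Hence $b_i\ge\max(a,b/3)$. Also $a_i\ge\min(a,b/3)$, so (2) holds.

*Case $3c<b$.* Now $|P_i(y)|\ge t^{-3c-o(1)}$. Therefore
$$B_i(x')=(1+\eta)P_i(y),\qquad\text{with } |\eta|\le t^{-(b-3c)+o(1)}\to0 .$$
We reach $C_i$ by moving either $y$ or $x'$.

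If $c\ge a$, we move $y$. Proposition 4, applied to $r\mapsto P_i(\pm r)$, gives $y'$ with $P_i(y')=B_i(x')$ and $|y'-y|=O(|\eta y|)$. Since $(x',y')\in C_i$, we get $b_i\ge b-2c>b/3$. As $a_i=a$, inequality (2) holds.

If $c<a$, we move $x'$. Since $B_i(x')\neq0$, we have $x'\ne0$. By (O3), for large $t$ we have $x'=\gamma(r)$ for one of finitely many arcs of $C_{i-1}$ on which $B_i$ does not vanish identically near $0$. Proposition 4, applied to $B_i\circ\gamma$, gives $r'$ with $B_i(\gamma(r'))=P_i(y)$ and
$$|r'-r|=O(|\eta|\,r)\le t^{-(a+b-3c)+o(1)}.$$
We have $(\gamma(r'),y)\in C_i$, the arc is Lipschitz, and $a+b-3c\le b$. Hence $b_i\ge a+b-3c$, and
$$a_ib_i\ \ge\ c\,(a+b-3c)\ =\ \frac{ab}3+\frac{(3c-a)(b-3c)}3\ \ge\ \frac{ab}3 .$$
This proves (2). ∎

### 4.5 Collision of orbits

*Proof of part 2 of Lemma 1.* Choose $b$ and $\theta>1$ with $\theta\varepsilon<b<3^{-n/2}$. Suppose $F$ is not regular. Then infinitely many pairwise inequivalent strings $u$ have orbits $(x^u_t)$ with the same limit $p$. Let $C$ be given by Proposition 5, and let $A$ be the number of its arcs at $0$.

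For small $r>0$, let $t_u$ be the least integer $t\ge r^{-1/b}$ with $|x^u_t-p|\le r$. By Proposition 3, we have $t_u\le r^{-R}$ for small $r$, where $R=3^n+1/b$. The range $[r^{-1/b},r^{-R}]$ is covered by $I$ intervals of the form $[s,s^\theta]$ with $s\geq r^{-1/b}$, where $I$ does not depend on $r$. Fix $AI+2$ of the strings, and let $r\to0$.

Suppose two of them have $t_u=\lceil r^{-1/b}\rceil$. At that time their states are within $2r=O(t_u^{-b})$ of each other, contradicting (1).

So at least $AI+1$ strings have $t_u>\lceil r^{-1/b}\rceil$. For these, the minimality of $t_u$ and Proposition 2 give $|x^u_{t_u}-p|=r-O(1/t_u)$. By Proposition 5, the point $x^u_{t_u}-p$ is within $t_u^{-b}$ of a point $\gamma(\rho)$ on some arc. Necessarily $\rho=r+O(t_u^{-b})$. Since arcs are Lipschitz,
$$|x^u_{t_u}-p-\gamma(r)|=O(t_u^{-b}).$$
Two strings $u,u'$ share both the arc and the interval $[s,s^\theta]$. Then $|x^u_{t_u}-x^{u'}_{t_{u'}}|=O(s^{-b})$, whereas (1) makes this distance $\Omega(s^{-\theta\varepsilon})$. This is a contradiction for small $r$. ∎

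## 5 Proof of Lemma 2

Both networks have three main parts. A *clock* of $m$ neurons produces a slowly vanishing signal $c_t=\Theta(t^{-1/M})$. An *accumulator* stores the count in units of order $t^{-3}$, where tanh is almost linear. A chain of *amplifiers* converts these units into a small power of $c_t$, without delay.

### 5.1 Context

We start time at a large integer $t_0$, and $\sigma_t$ is the letter read at time $t>t_0$. The letters up to time $2t_0$ are identity elements, and the state at time $2t_0$ is the initial state of the final network. We regard the input as followed by infinitely many identity elements. A string of length $l$ ends at time $2t_0+l$, so the shift of time affects margins only by a constant factor.

The weights of the neurons do not depend on $t_0$. Constants in $O(\cdot)$ are independent of $t$, $t_0$, and the input. The notation $o(1)$ denotes a quantity that tends to zero as $t_0\to\infty$, uniformly in $t$ and the input. At the end, $t_0$ is fixed large enough. We omit the subscript $t$ when it is clear.

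The update of a neuron is itself a feedforward network. Hence a neuron may use the states of the earlier neurons at both times $t-1$ and $t$.

We will use the following contraction bound:
$$|\tanh y-\tanh z|\le(1-z^2/20)\,|y-z|\qquad\text{for } 0<z\le1,\ y\in\mathbb R. \tag{3}$$
To see it, note that at least a third of the interval between $y$ and $z$ lies outside $(-z/2,z/2)$. There, $\tanh'=1-\tanh^2\le1-z^2/5$.

### 5.2 The clock

The first $m$ neurons ignore the input:
$$x_{1,t}=\tanh x_{1,t-1},\qquad x_{j,t}=\tanh(x_{j,t-1}+x_{j-1,t}/3).$$
Let $\psi(x)=3(\operatorname{artanh}x-x)=x^3(1+O(x^2))$. Define ideal values $\bar x_1=x_1$ and $\bar x_j=\psi^{-1}(\bar x_{j-1})$. At time $t_0$ we set $x_1=t_0^{-1/2}$ and $x_j=\bar x_j$. Let
$$c=x_m,\qquad \bar c=\bar x_m,\qquad U=x_1^6 .$$

**Proposition 6.** *The sequences $\bar c_t=\Theta(t^{-1/M})$ and $U_t=\Theta(t^{-3})$ are decreasing, with consecutive ratios $1+O(1/t)$. For some $H$ analytic at $0$ with $H(0)=1$,*
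$$c=\bar c\,(1+O(t^{-2/3})),\qquad U=c^{3M}H(c)\,(1+O(t^{-2/3})).$$

*Proof.* Each step increases $x_1^{-2}$ by $2/3+O(x_1^2)$. So $x_1=\Theta(t^{-1/2})$ is decreasing, with consecutive ratios $1+O(1/t)$. Each $\bar x_j=\Theta(t^{-1/(2\cdot 3^{j-1})})$ inherits the last two properties.

We show that $E_j=|x_j-\bar x_j|$ is $O(\bar x_jt^{-2/3})$, by induction on $j$. Let $j\ge2$, so that $\bar x_j^2=\Omega(t^{-1/3})$. Then both $E_{j-1,t}$ and $\bar x_{j,t-1}-\bar x_{j,t}$ are $O(\bar x_j^3t^{-2/3})$. Since $\bar x_j=\tanh(\bar x_j+\bar x_{j-1}/3)$, inequality (3) gives
$$E_{j,t}\le(1-\bar x_{j,t}^2/20)\,E_{j,t-1}+O(\bar x_{j,t}^3\,t^{-2/3}).$$
For a large constant $A$, the bound $E_{j,t}\le A\bar x_{j,t}t^{-2/3}$ follows by induction on $t$, because its right-hand side has consecutive ratios $1+O(1/t)=1+o(\bar x_j^2)$.

Finally, $x_1$ is obtained from $\bar c$ by applying $\psi$ exactly $m-1$ times. This yields $U=\bar c^{\,3M}H(\bar c)$. ∎

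### 5.3 Arithmetic on small signals

A *signal* is a real sequence determined by the letters read so far. It is *small* if it is $O(c_t)$. It is *readable* if a feedforward network computes it, within $O(t^{-10})$, from the current state of the neurons introduced so far.

Suppose $g\in[0,1]$ is computed exactly from the current letter and state. We call $\tanh^2g/\tanh^21$ a *gate*. It lies in $[0,1]$, and it equals $g$ when $g\in\{0,1\}$. A *coefficient* is a polynomial in gates.

Feedforward tanh networks can perform the following operations within $O(t^{-10})$:

- multiply a small signal by a gate, with result exactly $0$ when the gate is $0$, and hence multiply it by a coefficient;
- apply to small signals any function analytic at the origin.

We use the classical method of finite differences, cf. (Pinkus 1999). Let $R=10M$. Choose $\lambda_0,\dots,\lambda_R$ such that $\sum_i\lambda_ii^j$ is $1$ for $j=1$ and $0$ for the other $j\in\{0,\dots,R\}$. By Taylor's theorem,
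$$\sum_i\lambda_i\big(\tanh(ix)-\tanh(g+ix)\big)=x\tanh^2g+O(|x|^{R+1}).$$
This is the first operation. If the $\lambda_i$ select $j=2$ instead, then $\sum_i\lambda_i\tanh(1+ix)$ gives a non-zero multiple of $x^2$ with the same error. Squares give products, and products give Taylor polynomials.

**Cells.** Let $s>0$ be a small readable signal, called the *background*, and let $\rho=\tanh(\operatorname{arsinh}s)$. A *cell* with background $s$ and input $\iota$ is a neuron of weight $1$ that starts at $\rho_{t_0}$ and receives $\operatorname{arsinh}s_t-\rho_{t-1}+\iota_t$. Its *content* $d$ is its state minus $\rho$. The content is readable, it satisfies $|d|\le2$, and
$$d_t=T_{s_t}\big(d_{t-1}+\iota_t+O(t^{-10})\big),$$
where $T_s$ is the increasing function
$$T_s(d)=\tanh(\operatorname{arsinh}s+d)-\tanh(\operatorname{arsinh}s)=\frac d{1+s^2}+O(sd^2+|d|^3). \tag{4}$$
Thus a cell forgets its content at rate about $s^2$.

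Call a signal $V$ *measured* if some signal of the form $U\cdot(V+o(1))$ is readable.

**Proposition 7.** *For every coefficient $v_t\in[-1,1]$, one cell, called an accumulator, makes $\sum_{t_0<i\le t}v_i$ measured.*

*Proof.* Take $\iota_t=U_{t-1}v_t$ and $s^2=(\operatorname{artanh}(x_1)/x_1)^6-1$. Then $s=O(t^{-1/2})$ is analytic in $x_1$, and $1+s_t^2=U_{t-1}/U_t$. Write $d=U\hat k$. As long as $|\hat k_{t-1}|\le t$, equation (4) gives $\hat k_t=\hat k_{t-1}+v_t+O(t^{-3/2})$. The errors sum to $O(t_0^{-1/2})$, so the bound on $|\hat k|$ persists and the claim follows. ∎

### 5.4 Amplifiers

Let $k_t$ be the running sum of a coefficient $v_t\in\{-1,0,1\}$. Take positive integers with
$$3M\le q_0\le4M,\qquad p_j\le M/8,\qquad q_j=q_{j-1}-2p_j\quad(1\le j\le\ell).$$
Level $j$ holds a signal $d_j=c^{q_j}\hat k_j$, where $\hat k_j$ is its estimate of $k$. The signal $d_0$ is the content of the accumulator for $k$, multiplied by $c^{q_0-3M}/H(c)$. So
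$$\hat k_0=(k+o(1))(1+O(t^{-2/3})). \tag{5}$$
For $j\ge1$, the signal $d_j$ is the content of a cell with background $s_j\ge c^{p_j}$ and input
$$c^{q_j}\big(v+s_j^2\,\tilde k_j\big).$$
The first term applies the current increment at once. The second replaces what the cell forgets, using an estimate $\tilde k_j$ supplied by earlier neurons. A level is *plain* if $s_j=c^{p_j}$ and $\tilde k_j=\hat k_{j-1}$. Its input is then simply $c^{q_j}v+d_{j-1}$.

Large counts saturate the cells, so we need one-sided estimates. A *minorant* on an interval of times is an integer sequence $k'$ with
$$k'_t\le k_t,\qquad k'_t-k'_{t-1}\le v_t,\qquad |k'_t|=O(t^{1/3}).$$
A *majorant* satisfies the first two inequalities reversed. By (5), every minorant has $\hat k_0\ge k'-o(1)$, and symmetrically for majorants.

**Proposition 8.** *Let $\delta>0$ be a constant. Let $k'$ be a minorant on $[\tau,t]$ such that $c^{q_j-p_j}k'^2=o(1)$ and $\tilde k_j\ge k'-\delta$ throughout the interval. If $\sum_{\tau<i\le t}s_{j,i}^2\ge\log^2\tau$, then $\hat k_{j,t}\ge k'_t-300\,\delta$. The symmetric claim holds for majorants.*

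*Proof.* We drop the index $j$. Let $u=c^q$ and $E=(k'-\hat k)_+$. Consider a time $i\in(\tau,t]$, and let $s=s_i$. Let $Z$ be the actual argument of $T_s$, and let $Z'=(1+s^2)u_ik'_i$.

By hypothesis $Z'=o(s)$, and (4) gives $T_s(Z')=u_i(k'_i+o(s^2))$. By (3) and monotonicity,
$$T_s(Z')-T_s(Z)\le(1-s^2/80)\,(Z'-Z)_+ .$$
Since $k'_i-v_i\le k'_{i-1}$, we have
$$Z'-Z\ \le\ u_{i-1}E_{i-1}+(u_i-u_{i-1})k'_{i-1}+s^2u_i\delta+O(i^{-10}).$$
Now $u_{i-1}/u_i=1+O(i^{-2/3})$, $u_i=\Omega(i^{-4})$, $|k'_{i-1}|=O(i^{1/3})$, and $s^2=\Omega(i^{-1/4})$. Dividing by $u_i$ yields
$$E_i\le(1-s^2/100)\,E_{i-1}+2\delta s^2 .$$
Thus each step multiplies $(E-200\delta)_+$ by at most $1-s^2/100$. Initially $E_\tau=O(\tau^4)$, since $|d|\le2$. Hence $E_t\le200\delta+o(1)$.

The estimates (3) and (4) are two-sided, so the same proof applies to majorants. ∎

### 5.5 Construction for the sign of a sum

Let $v_t$ be the input letter and let $q_0=3M$. While $q_{j-1}\ge8$, add a plain level with
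$$p_j=\min(\lfloor M/8\rfloor,\lfloor q_{j-1}/8\rfloor).$$
This stops after $\ell=O(m)$ levels, with $q_\ell\le7$. The $p_j$ are non-increasing, and $q_j\ge6p_j$. Let $W_0(t)=t^{1/3}$ and $W_j(t)=\bar c_t^{\,-2p_j}\log^2t$, so that $W_j\le W_{j-1}$.

We claim the following for every $j$, all constants $A,\delta>0$, and large enough $t_0$. If $t\ge(1+j/\ell)t_0$ and $z$ is an integer with $|z|\le AW_j(t)$, then
$$k_t\ge z\ \Rightarrow\ \hat k_{j,t}\ge z-\delta,\qquad k_t\le z\ \Rightarrow\ \hat k_{j,t}\le z+\delta .$$
For $j=0$ this follows from (5). Let $j\ge1$ and $k_t\ge z$. On the last $\lceil2W_j(t)\rceil$ steps, $k'_i=k_i-k_t+z$ is a minorant of size $O(W_j)$. It satisfies
$$c^{q_j-p_j}k'^2=O(c^{q_j-5p_j}\log^4t)=o(1).$$
The inductive hypothesis gives $\hat k_{j-1}\ge k'-\delta/300$ on these steps, so Proposition 8 applies. The case $k_t\le z$ is symmetric.

The network outputs $(d_\ell,\ c^{q_\ell}/2,\ -d_\ell)$, with coordinates standing for the signs $+1,0,-1$. Apply the claim with $\delta=1/4$ and $z\in\{-1,0,1\}$. The correct coordinate exceeds the other two by $\Omega(c^7)=\Omega(t^{-7/M})$. This proves part 1 of Lemma 2.

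### 5.6 Construction with the optimal number of neurons

To match the lower bound, the exponents $p_j$ must shrink by a factor of three per level. Our estimates for such levels apply only while the count is $O(K)$, where
$$K=\bar c^{\,-4}.$$
The errors caused by a larger count can persist after it has returned to this range. In $L_{\mathrm{debt}}$, however, the count descends into the range at most once. We therefore add a constant number of neurons that repair all levels once, during that descent.

**Alarms.** Constants and gates that depend only on the state are measured. By Proposition 6, so are $\bar c^{\,-1},\dots,\bar c^{\,-4}$. Measured signals are closed under linear combinations and, using ReLU, under minimum and maximum. Let $\Lambda_t=\log_2(1/U_t)=\Theta(\log t)$.

**Proposition 9.** *For every measured $V$, one neuron provides a gate $g$ that depends only on the state, called the alarm of $V$, with the following properties. The constants are absolute.*

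1. *If $T$ is the first time with $V_T>0$, then $g_t=0$ for $t\le T+\Lambda_T-O(1)$. If there is no such time, then $g=0$.*
2. *If $V_\tau\ge1$, then $g_t=1$ for $t\ge\tau+\Lambda_\tau+O(1)$.*
3. *The gate is non-decreasing, and it lies in $(0,1)$ for at most two steps.*

*Proof.* Using the readable approximations, compute $\zeta=(\min(UV-U/2,\ U))_+$. It is exactly $0$ if $V\le0$, it is at least $U/4$ if $V\ge1$, and it is always at most $2U$. Let $z_t=\tanh(2z_{t-1}+\zeta_t)$ with $z_{t_0}=0$. Let $g$ be the gate obtained from $4z-1$ clipped to $[0,1]$.

The bound $z_t\le2z_{t-1}+\zeta_t$ gives the first property. For $0\le z\le1/2$ we have
$$\tanh 2z\ge2z(1-4z^2/3)\ge4z/3 .$$
So a positive $z$ grows geometrically until it reaches $1/2$. During this phase the product of the factors $1-4z^2/3$ is bounded below by an absolute constant. Afterwards $z$ stays above $1/2$. This gives the second property. The third holds because two steps take any $z>1/4$ above $1/2$. ∎

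**Construction.** Let $T_0$ be the time of the first $\mathtt b$, and let $\varphi_t$ be the indicator of $t\ge T_0$. It is computed exactly by the neuron of Proposition 9 with $\zeta_t=[\sigma_t=\mathtt b]$. Let
$$v_t=[\sigma_t=\mathtt a]\,(1-\varphi_t)-[\sigma_t=\mathtt b].$$
A string belongs to $L_{\mathrm{debt}}$ exactly when the running sum $k$ of $v$ is negative.

We use four accumulators, for the running sums
$$k=\sum v,\qquad A=\sum\varphi,\qquad B=\sum g^{(1)},\qquad k^\circ=\sum(1-g^{(1)})\,v .$$
Let $D=S\cdot(K-k^\circ)_+$, for a constant $S\ge1$ chosen below. We use six alarms.

| Alarm | Measured signal | Role |
|---|---|---|
| $g^{(1)}$ | $\min(\varphi,\ K-2-k)$ | detects the descent and freezes $k^\circ$ |
| $g^{(2)}$ | $B$ | starts a pulse of length $D$ |
| $g^{(3)}$ | $B-D$ | ends the pulse and starts the repair |
| $g^{(4)}$ | $B-D-\bar c^{\,-3}$ | ends the repair |
| $g^{(5)}$ | $A-\bar c^{\,-1}$ | starts overriding the output |
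| $g^{(6)}$ | $\min(\varphi,\ K/2-k)$ | stops overriding the output |

The order $\varphi,k,A,g^{(1)},B,k^\circ,g^{(2)},\dots,g^{(6)}$ is acyclic. Next comes a *register*, a neuron that starts at $0$ and follows
$$r_t=\tanh\Big(r_{t-1}+c^9\big(g^{(1)}v-(g^{(2)}-g^{(3)})/S\big)\Big).$$
We multiply by the alarms last, so that $r$ is exactly $0$ until $g^{(1)}$ becomes positive. The register learns $K-k^\circ$ from the length of the pulse, and it counts the later letters directly. Its estimate of the count is $k^{\mathrm r}=c^{-4}+r/c^9$.

Finally there are $\ell=m+24$ levels, with $p_j=3^{\min(\ell-j,\ m-3)}$ and $q_\ell=10$. The relation $q_{j-1}=q_j+2p_j$ gives
$$q_j-p_j\ge9,\qquad p_j\le M/18,\qquad q_0=55\cdot3^{m-3}+9\in[3M,4M].$$
Let $\pi=g^{(3)}(1-g^{(4)})$. Level $j$ has background $s_j=c^{p_j}+\pi c$ and input
$$c^{q_j}v+d_{j-1}+(s_j^2-c^{2p_j})\,c^{q_j-9}\,(r+c^5).$$
Here $r$ is first clipped to $[-c,c]$, to make it small. The proof below shows that clipping has no effect when $\pi>0$. Hence $\tilde k_j$ is a convex combination of $\hat k_{j-1}$ and $k^{\mathrm r}$, and the level is plain when $\pi=0$.

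The number of neurons is $m+1+4+6+1+(m+24)=2m+36$.

**Analysis of the repair.** Let $T_1$ be the first time with $g^{(1)}>0$, possibly infinite. Call the input *high* if $T_0$ is finite and $k_{T_0}>K_{T_0}$.

**Proposition 10.** *The following properties hold.*

1. *For $T_0\le t<T_1$ we have $k_t\ge-O(\log t)$. If the input is high, then $k_t\ge K_t-O(\log t)$.*
2. *If $T_1$ is finite, then $T_0<T_1$, and $k_t<K_t-2$ for all $t\ge T_1-1$.*
3. *Whenever $\pi>0$, we have $|k^{\mathrm r}-k|\le C/S+o(1)$ for an absolute constant $C$.*
4. *If $T_1$ is finite, it is followed by a repair interval of at least $\bar c_{T_1}^{\,-3}/2$ steps on which $\pi=1$. This interval ends by time $T_1+O(K_{T_1})$, and by time $T_1+o(K_{T_1})$ if the input is high.*

*Proof.* Let $T_0\le t<T_1$. By Proposition 9, the signal of $g^{(1)}$ is below $1$ at some time $\tau=t-O(\log t)$. So $k_\tau>K_\tau-3$ or $\tau<T_0$. In the first case $k_t\ge K_t-O(\log t)$. In the second case $k_t\ge k_{T_0}-O(\log t)$ and $K_t=K_{T_0}+o(1)$. Since $k_{T_0}\ge-1$, property 1 follows.

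If $T_1$ is finite, the signal of $g^{(1)}$ was positive at an earlier time. From that time on, $k$ does not increase and $K$ does not decrease. This gives property 2.

For the remaining properties we may assume $T_1$ finite, since otherwise $\pi=0$. Before $T_1$ we have $B=0$. At times $T_1$ and $T_1+1$ we have $B\le2\le D$, by property 2. After that, $B_t=t-T_1+O(1)$, and $k^\circ$ is constant and within $2$ of $k_{T_1-1}$. For this value of $k^\circ$, let $D_*=S(K_{T_1}-k^\circ)$. By property 1, $D_*=O(K_{T_1})$, and $D_*=O(\log T_1)$ if the input is high.

Consider a window of $O(K_{T_1})$ steps after $T_1$. In it, $K$, $\bar c^{\,-3}$ and $\Lambda$ change by $o(1)$, since $K^2/t=o(1)$. By Proposition 9, the alarms $g^{(2)},g^{(3)},g^{(4)}$ switch from $0$ to $1$ at times
$$T_1+\Lambda,\qquad T_1+\Lambda+D_*,\qquad T_1+\Lambda+D_*+\bar c^{\,-3},$$
each up to an absolute constant. This gives property 4. It also shows that $\pi>0$ only inside the window, and that $\sum(g^{(2)}-g^{(3)})$ is then within an absolute constant $C$ of $D_*$.

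Inside the window $|r|=O(Kc^9)=O(c^5)$. The non-linearity of tanh thus causes a total error $O(Kc^{15})=o(c^9)$. The variation of $c^9$ causes a total error $O(Kc^9t^{-2/3})=o(c^9)$. Hence, when $\pi>0$, the ratio $r/c^9$ is within $C/S+o(1)$ of
$$(k-k^\circ)-D_*/S=k-K_{T_1}.$$
Since $c^{-4}=K_{T_1}+o(1)$ in the window, property 3 follows. ∎

We now fix $\delta=300^{-\ell}/4$ and choose $S$ with $C/S<\delta$.

**Proposition 11.** *Let $k'$ be a minorant on $[\tau,t]$ with $|k'|\le2K$. Suppose that $t-\tau\ge\tau^{1/4}$, or that $\tau=T_1$ and $[\tau,t]$ contains the repair interval. Then $\hat k_{\ell,t}\ge k'_t-1/4$. The symmetric claim holds for majorants.*

*Proof.* In the first case, take the first $\lceil\tau^{1/4}\rceil$ steps, where $s_j^2=\Omega(\tau^{-1/9})$. In the second case, take the repair interval, where $s_j^2\ge c^2$. Divide these steps into $\ell$ consecutive parts of nearly equal length. On each part, $\sum s_j^2\ge\log^2(2\tau)$ for every $j$.

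Throughout $[\tau,t]$ we have $c^{q_j-p_j}k'^2=O(c^9K^2)=o(1)$ and $\hat k_0\ge k'-\delta$. We also have $k^{\mathrm r}\ge k'-\delta$ whenever $\pi>0$. By Proposition 8 and induction on $j$, the bound $\hat k_j\ge k'-300^j\delta$ holds from the end of the $j$-th part until time $t$. ∎

**Output.** Let $\omega=g^{(5)}(1-g^{(6)})$. The network outputs the readable signal
$$y=c^{10}\Big(\max\big(-1,\min(\hat k_\ell,1)\big)+\tfrac12+2\omega\Big),$$
whose first term is $d_\ell$ clipped to $[-c^{10},c^{10}]$. It accepts when $y<0$. We establish three facts for $t\ge2t_0$.

*(a) If $\omega_t>0$, then $k_t>0$.* From $g^{(5)}_t>0$ we get $t-T_0=\Omega(T_0^{1/M})$. So $t-T_0$ exceeds any fixed multiple of $\log t$. Then $g^{(6)}_t<1$ and Proposition 9 give $k_t\ge K_t/2-O(\log t)>0$.

*(b) If $k_t\ge0$ and $g^{(5)}_t<1$, then $\hat k_{\ell,t}\ge-1/4$.* Write $k_i=a_i-b_i$, where $a_i$ counts the increments up to time $i$ and $b_i$ counts the decrements. By Proposition 9, $b_t\le A_t=O(\bar c_t^{\,-1})=o(K_t)$. On the last $\lceil t^{1/4}\rceil$ steps,
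$$k'_i=\min(a_i,\lfloor K_t\rfloor)-b_i$$
is a minorant with $|k'|\le2K$ and $k'_t\ge0$. Proposition 11 applies.

*(c) Let $t\ge T_0$ and $k_t<K_t/2$. If $k_t\ge0$, then $\hat k_{\ell,t}\ge-1/4$. If $k_t<0$, then $\hat k_{\ell,t}\le-3/4$.* Let $k'=\max(k,-1)$. On an interval ending at $t$ where $k\le2K$, this is a majorant. If $k_t\ge0$, it equals $k$ there and is also a minorant. So it suffices to find such an interval to which Proposition 11 applies.

If the input is not high, take $[T_0-\lceil T_0^{1/4}\rceil,\ t]$. On it, $k\le K_{T_0}+1\le2K$.

If the input is high, properties 1 and 4 of Proposition 10 give $k\ge(1-o(1))K$ from $T_0$ until the end of the repair interval, or forever if $T_1$ is infinite. Since $k_t<K_t/2$, the repair interval ends before $t$. Take $[T_1,t]$, on which $k<K$ by property 2.

We can now conclude. If $k_t<0$, then (a) gives $\omega_t=0$, and (c) gives $y_t\le-c^{10}/4$. If $k_t\ge0$, one of the following holds:

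- $\omega_t=1$;
- $g^{(5)}_t<1$, and (b) applies;
- $g^{(6)}_t>0$, which implies $t\ge T_0$ and $k_t<K_t/2$, and (c) applies.

In each case $y_t\ge c^{10}/4$. Since $c^{10}=\Theta(t^{-10/M})$, this proves part 2 of Lemma 2.

### 5.7 Symbol groundings

The two networks are decoded by the largest coordinate and by the sign. These groundings are continuous away from ties, where a zero output counts as a tie for the sign. No reachable state produces a tie. The definitions of (Knorozova and Ronca 2024b) ask for slightly more, namely an output function on a product $X_1\times\dots\times X_n$ closed under the dynamics.

To meet this requirement, let $X_i$ be the closure of the initial state of neuron $i$ under its updates, for all letters and all values in $X_1\times\dots\times X_{i-1}$. These sets are countable, and $X_1\subseteq(0,1)$. In the output function, add $\theta x_1$ to $d_\ell$ in the first network and to $y$ in the second. Each state produces a tie for only finitely many $\theta$, so some $\theta\in(0,1)$ avoids all ties. The margins are unaffected, since $x_1=o(c^{10})$. ∎

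## 6 Related Work

The closest work is (Knorozova and Ronca 2024b). The idea of iterating the identity element, and the count of three fixpoints per neuron, are theirs. Earlier limitations of cascades on regular languages appear in (Giles et al. 1995). The collapse of a class in the presence of an identity element is known in logic as the Crane Beach property (Barrington et al. 2005).

Recurrent networks are known to be finite-state under bounded noise (Casey 1996; Maass and Orponen 1998). More recent frameworks study state spaces with finitely many compact components (Dankowiakowski and Ronca 2025) and finite arithmetic (Nowak, Cotterell, and Boumasmoud 2026). These assumptions keep inequivalent states a constant distance apart.

In the opposite direction, Korsky and Berwick (2019) simulate a stack in a GRU by shrinking its content at every step, so that tanh is almost linear. Our accumulator is a version of this idea. Their scale vanishes exponentially, whereas our margins vanish as an arbitrarily small power. We are not aware of an earlier trade-off between the number of neurons and the rate at which the margin vanishes.

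Several of our tools are classical. Proposition 1 is in the spirit of the theory of discrete Hardy fields (Boshernitzan 1984). The use of the Schwarzian derivative in one-dimensional dynamics goes back to Singer (1978). Chains of $d$-th roots are the standard example of a Łojasiewicz exponent of order $d^n$, cf. (Kollár 1999), and our clock is such a chain. Proposition 5 is an inequality of the same kind, with a curve in place of the zero set.

## 7 Conclusions and Future Work

In the presence of an identity element, RNCs remain star-free under every subpolynomial margin, and no polynomial margin suffices for this conclusion. For RNC₊ with $n$ neurons, the critical exponent is $\Theta(3^{-n/2})$.

Three questions remain. First, with negative weights our bounds place the least number of neurons between $\log_3(1/\varepsilon)$ and $2\log_3(1/\varepsilon)+44$. Second, we match the lower bound up to an additive constant for $L_{\mathrm{debt}}$, but only up to a constant factor for $F_{\mathrm{sign}}$, whose count can leave and re-enter the range of the amplifiers many times. Third, our constructions rely on exact weights and arithmetic, and the constants in their margins depend on $\varepsilon$. We do not know the best possible constants.
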